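# Data Placement with Non-Uniform Objects Is NP-Hard to Approximate Within Any Constant Below a Capacity Blowup of 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider placing copies of objects of arbitrary lengths in the caches of a metric network so as to minimize the average access cost. Unless P = NP, this problem has no polynomial-time approximation that respects the cache capacities. A constant factor is achievable once the capacities are doubled. We study the range in between.

Our main result is that a small amount of extra memory does not restore a constant factor. For every fixed $\beta<3/2$, it is NP-hard to come within a factor $\Omega(\log\log n)$ of the optimal cost on $n$ nodes, even with caches $\beta$ times as large as those of the optimum. The hard instances have caches of many different sizes. For identical caches and blowup $1+\varepsilon$, we prove NP-hardness of a factor $\Omega(\log(1/\varepsilon))$. We also give a randomized $O(\log n)$-approximation with blowup $1+\varepsilon$, for any fixed $\varepsilon>0$. It runs in quasi-polynomial time, and in polynomial time if the positive capacities are within a constant factor of one another.

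## 1 Introduction

The objects held by a system of cooperating caches range from short documents to long videos, and the caches themselves range from small devices to data centers. Most of the theory of data placement, however, assumes objects of equal length. Under this assumption, Baev and Rajaraman [2] gave a constant-factor approximation for arbitrary metric networks that respects every capacity.

They also proved two results for unequal lengths. No approximation is possible within the given capacities unless P = NP. A constant factor is possible if a cache may overflow by the length of the longest object, and a small adjustment turns this guarantee into a doubling of each cache.

The first of these results rests on PARTITION, so its proof fails as soon as the caches grow by one percent. The second uses a hundred percent. This paper asks whether one percent is enough.

**Overview of the model.** We use the model of [2]. Communication costs form a metric, objects are stored whole, and a request is served by the nearest copy. A $(\rho,\beta)$-*approximation* may fill each cache to $\beta$ times its capacity. Its cost must be at most $\rho$ times that of the best placement within the true capacities. We call $\beta$ the *blowup*.

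There are good reasons to expect an $(O(1),1+\varepsilon)$-approximation. Packing the objects with blowup $1+\varepsilon$ is easy if costs are ignored [10]. A constant factor in cost is achievable if the lengths are equal. The two can also be combined when the number of nodes is constant [1].

**Overview of our results.** In Section 3, we show that this expectation is false unless P = NP. For every fixed $\beta<3/2$, a ratio of $\Omega(\log\log n)$ is NP-hard to achieve, even when each object is requested by a single node.

The difficulty in proving such a bound is that the algorithm has two ways around a local gadget. It may move an object much farther than the optimum does, and wherever it goes it finds spare room in every cache. We defeat both with a gadget that we call a *ladder*. A ladder converts the eviction of one unit of data into the eviction of a far larger volume of far shorter objects. We give nearby constraints different ladders. The objects evicted by a violated constraint are then too long for some of the surrounding caches and too numerous for the others, so they must travel far.

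Ladders need caches of many sizes. For identical caches, a simpler reduction shows that a ratio of $\Omega(\log(1/\varepsilon))$ is NP-hard at blowup $1+\varepsilon$.

In Section 4, we give a randomized $(O(\log n),1+\varepsilon)$-approximation that runs in quasi-polynomial time for fixed $\varepsilon$. Section 5 makes it polynomial when the positive capacities are within a constant factor of one another. We do not close the gap between $\log\log n$ and $\log n$, and we leave open whether a constant ratio is possible for $3/2\le\beta<2$.

**Related work.** For equal lengths, the ratio 20.5 of [2] was lowered to 10 in [3], then to 8 and 7.081 through the matroid median problem [16, 12], and recently to $1+2e$ [7]. For unequal lengths on arbitrary networks, we know of no earlier approximation with blowup below 2. Nor do we know of a superconstant lower bound for any fixed blowup above 1.

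When each object has one client, data placement is a special case of the generalized assignment problem. There a blowup of 2 is achievable [15]. A blowup below $3/2$ is NP-hard when arbitrary assignments can be forbidden [13]. A metric cannot forbid arbitrary assignments, and ladders take the place of this ability. We borrow from [13] the use of two half-size jobs that are displaced by one full-size job. Trees of displacements appear in the integrality gap examples of Verschae and Wiese [17].

The closest metric problem is unsplittable capacitated facility location. Bateni and Hajiaghayi [4] obtained an $(O(\log n),1+\varepsilon)$-approximation for it by tree embedding and dynamic programming, in quasi-polynomial time for unequal capacities. Section 4 follows their outline and adds a treatment of replicated objects. It uses the way of writing hierarchical access costs found in [11].

For equal capacities, Behsaz, Salavatipour, and Svitkina [5] obtained constant ratios for that facility location problem with blowups $3/2$ and $4/3$. They raised the prospect of an $(O(1),1+\varepsilon)$- or $(f(\varepsilon),1+\varepsilon)$-approximation. Our Theorem 2 applies to their problem and shows that the ratio must depend on $\varepsilon$ unless P = NP.

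## 2 Problem definition

There are $n$ nodes with a metric $cost(i,j)$, and node $i$ has capacity $Size(i)$. There are $m$ objects. Object $\alpha$ has length $length(\alpha)>0$, and node $j$ requests it at rate $d(j,\alpha)\ge0$. We assume that every object is requested somewhere.

A *placement* assigns a set of objects to each node so that every object has at least one copy. The *load* of a node is the total length of its objects. The placement is $\beta$-*feasible* if each node $i$ has load at most $\beta\cdot Size(i)$. Its cost is
$$\sum_{j,\alpha} d(j,\alpha)\cdot length(\alpha)\cdot\min\{cost(i,j): i\text{ stores }\alpha\}.$$

Let OPT be the least cost of a 1-feasible placement. Whenever such a placement exists, a $(\rho,\beta)$-approximation returns a $\beta$-feasible placement of cost at most $\rho\cdot\mathrm{OPT}$. For a randomized algorithm, the bound on cost holds in expectation and the bound on load always holds.

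If only one node $j$ requests $\alpha$, we call $j$ the *client* of $\alpha$ and $d(j,\alpha)\cdot length(\alpha)$ its *weight*. The cost of such an object is its weight times the distance from its client to the nearest copy. We may then assume that there is no other copy.

## 3 Hardness of approximability

**THEOREM 1.** *There is a constant $\kappa>0$ such that, for every fixed $\beta\in[1,3/2)$, data placement has no polynomial-time $\big(\kappa(3/2-\beta)\log\log n,\ \beta\big)$-approximation unless P = NP. This holds even if every object has one client and all input numbers are integers bounded by a polynomial in $n$.*

We reduce from independent set. There is a constant $\eta>0$ for which the following problem is NP-hard [6]. Given an integer $k\le N$ and an $N$-vertex graph $G$ of maximum degree three, distinguish these two cases:

- $G$ has an independent set of size $k$.
- Every independent set of $G$ has size less than $k-\eta N$.

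### 3.1 The construction

Let $\delta=3/2-\beta$, and let $g\ge2$ be an integer that we fix in Section 3.3.

**Sites and colors.** The *sites* are the vertices and edges of $G$. We measure distances between sites in the incidence graph, where an edge is adjacent to its two endpoints. At most $D=3^{g+2}$ sites lie within distance $g+1$ of any site. We can therefore greedily color the edges of $G$ with $1,\dots,D$ so that distinct edges within distance $g+1$ have different colors.

Let $c$ be the least integer with $(4/3)^c\ge36D/\delta$. For $t\ge0$, define
$$V_t=(4/3)^{ct},\qquad M_t=2^{(c+1)t},\qquad \tau_t=V_t/M_t .$$
An edge of color $t$ will deal with groups of $M_t$ objects of length $\tau_t$, which have total volume $V_t$. As $t$ increases, the length falls and the volume grows. Specifically, $\tau_0=V_0=1$, and for $t\ge1$,
$$\tau_t\le\tau_{t-1}/2,\qquad 36D\,V_{t-1}\le\delta V_t. \tag{3.1}$$

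**Nodes and objects.** Every node belongs to a site. Every object, apart from the selectors defined below, has a *home* node, which is also its client.

1. The site of a vertex $v$ contains a *trunk* of seven nodes, arranged as a complete binary tree. The *root* has capacity 4 and is the home of two objects of length 2. Each of the two *middle* nodes has capacity 2 and is the home of two objects of length 1. The four leaves are *ports*, of capacity 1.

2. For each edge $e$ at $v$, the site of $v$ contains a *ladder*, attached to a port of its own. Let $t$ be the color of $e$, and write
$$M=M_t,\qquad H=ct,\qquad a_h=(4/3)^h/M.$$
The port is the home of $M$ objects of *level* 0 and length $a_0$. For $1\le h\le H$, *rung* $h$ consists of $M$ nodes of capacity $a_h$. Each is the home of one object of level $h$ and length $a_h$. The objects of level $H$ are called *travelers* and have length $\tau_t$. The rungs have total capacity $\sum_{h=1}^H(4/3)^h<4V_t$.

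3. The site of an edge of color $t$ consists of $M_t$ nodes of capacity $\tau_t$.

4. There are $k$ further objects of length 4, called *selectors*. Their clients are arbitrary.

**Distances.** We define a laminar family of *clusters* of nodes.

- The nodes of a site form a cluster of depth 1.
- A middle node, its two ports, and their ladders form a cluster of depth 2.
- In a ladder, the port and rungs $1,\dots,h$ form a cluster $K_h$ of depth $3+H-h$, for $1\le h\le H$.

Let $R$ be the maximum of $g$ and the largest number of objects whose homes lie in one site. Two distinct nodes of the same site are at distance $R^{-2p}$, where $p$ is the depth of the smallest cluster containing both. For nodes of different sites, the distance is the minimum of $g$ and the distance between the sites.

This is a metric. Distances within a site form an ultrametric of diameter at most 1, and distances across sites are at least 1 and come from a metric on the sites.

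**Weights.** A selector has weight $1/g$. A traveler of color $t$ has weight $1/M_t$. Every other object is *tied* to a cluster containing its home:

- A trunk object of length 2 is tied to its site.
- A trunk object of length 1 is tied to its cluster of depth 2.
- A ladder object of level $h<H$ is tied to $K_{h+1}$.

An object tied to a cluster of depth $p$ has weight $R^{2p-1}$. Nodes in the cluster are within distance $R^{-2p}$ of its client, and all other nodes are at distance at least $R^{-2p+2}$. Hence a tied object costs at most $1/R$ inside its cluster and at least $R$ outside it.

### 3.2 Placements and independent sets

**LEMMA 3.1.** *If $G$ has an independent set of size $k$, then some 1-feasible placement has cost at most $5N$.*

**Proof:** At a vertex outside the independent set, leave every object at home. At a vertex in the set, store a selector at the root and move everything else one step:

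- The objects of length 2 go to the middle nodes, one to each.
- The objects of length 1 go to the ports below their homes, one to each.
- In each ladder, the objects of level $h<H$ go to distinct nodes of rung $h+1$.
- The travelers of each ladder go to distinct nodes in the site of the corresponding edge.

No edge receives travelers from both endpoints, so all capacities are respected. Tied objects stay in their clusters and cost at most 1 per vertex in total. The travelers of each of the at most $3N$ ladders cost at most 1 in total. Each of the $k\le N$ selectors costs at most 1. ∎

For the converse, fix a $\beta$-feasible placement with one copy of each object. Call a vertex *active* if its root stores a selector. Call it *intact* if all tied objects of its site are stored in their clusters.

**LEMMA 3.2.** *If $v$ is active and intact, then each port of $v$ stores a trunk object of length 1.*

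**Proof:** The two objects of length 2 are stored in the site of $v$. Neither is at the root, since $4+2>4\beta$. Ports and rungs are too small for them, and a middle node cannot hold both. So each middle node holds one.

Now consider the two objects of length 1 tied to a cluster of depth 2. Neither is at the middle node, since $2+1>2\beta$. Neither is on a rung, since rung nodes have capacity at most $\tau_1\le1/2$. A port cannot hold both, so each of the two ports holds one. ∎

**LEMMA 3.3.** *Let $e=uv$ be an edge whose endpoints are active and intact. Then the travelers of the two ladders of $e$ have total cost at least $\delta g$.*

**Proof:** Let $t$ be the color of $e$, and let $M$, $H$, and $a_h$ be as above. Let $A$ be the set of the $2(H+1)M$ objects of the two ladders. Call a node *internal* if it is a port or rung node of these ladders, or if it lies in the site of $e$. We first count the objects of $A$ that internal nodes can hold.

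- By Lemma 3.2, each of the two ports has room at most $\beta-1$ for $A$. It therefore holds at most $(\beta-1)M$ objects of $A$.
- An object of $A$ stored on rung $h$ is either a traveler or is tied to a cluster containing that rung. In both cases its level is at least $h-1$, so its length is at least $\frac34a_h$. Since $\frac32a_h>\beta a_h$, each of the $2HM$ rung nodes holds at most one object of $A$.
- The only objects of $A$ in the site of $e$ are travelers. Each of its $M$ nodes holds at most one.

The number of objects of $A$ stored elsewhere is thus at least
$$2(H+1)M-2(\beta-1)M-2HM-M=(3-2\beta)M=2\delta M.$$
All of them are travelers, because $u$ and $v$ are intact.

Next consider the nodes that are not internal and lie at distance less than $g$ from a client of $A$. They belong to sites within distance $g$ of $e$, and there are at most $D$ such sites. Each of these nodes is either a trunk node, or lies in a ladder or the site of an edge $f\ne e$. Such an edge $f$ is within distance $g+1$ of $e$, so its color $t'$ differs from $t$.

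If $t'>t$, the node has capacity at most $\tau_t/2$ and cannot hold a traveler of $A$. Only trunks and colors $t'<t$ remain. Their total capacity is at most $12+3\cdot4V_{t-1}\le24V_{t-1}$ in a vertex site, and at most $V_{t-1}$ in an edge site. By (3.1), together they can carry a load of at most
$$\beta\cdot24D\,V_{t-1}\le\delta V_t=\delta M\tau_t .$$
They therefore hold at most $\delta M$ travelers of $A$.

It follows that at least $\delta M$ travelers of $A$ are at distance $g$ from their clients. Each has weight $1/M$. ∎

**LEMMA 3.4.** *If a $\beta$-feasible placement has cost $C$, then $G$ has an independent set of size at least $k-C/(\delta g)$.*

**Proof:** A selector fits only at a root, and no root holds two. Hence $k$ vertices are active. Delete the active vertices that are not intact, and then delete one endpoint of every edge that joins two remaining active vertices. The active vertices left form an independent set.

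A deletion of the first kind is paid for by a tied object of cost at least $R\ge\delta g$. By Lemma 3.3, a deletion of the second kind is paid for by travelers of total cost at least $\delta g$. No object pays twice. ∎

### 3.3 Proof of Theorem 1

If $G$ has an independent set of size $k$, then $\mathrm{OPT}\le5N$ by Lemma 3.1. If all independent sets are smaller than $k-\eta N$, then every $\beta$-feasible placement costs more than $\eta\delta gN$ by Lemma 3.4. An $(\eta\delta g/5,\beta)$-approximation thus distinguishes the two cases.

It remains to bound the size of the instance. A site has $2^{O(cD)}$ nodes and objects, so $R=2^{O(cD)}$. Clusters have depth at most $cD+2$. We clear denominators by using one common factor for lengths and capacities, one for distances, and one for demands. This scales all costs equally and leaves integers of magnitude $2^{O(c^2D^2)}$.

Take $g=\lfloor\frac15\log_2\log_2N\rfloor$, where we may assume that $N$ is large. For fixed $\beta$ we have $c=O(g)$, and so
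$$c^2D^2=O(g^29^g)=o(\log N).$$
The reduction takes polynomial time, $N\le n\le N^{1+o(1)}$, and all numbers are $N^{o(1)}$. Finally, $\eta\delta g/5=\Omega(\delta\log\log n)$, with an absolute implied constant. ∎

The hardness does not come from deciding whether the objects fit. Adding one sufficiently remote node that can store everything makes every instance feasible and affects neither case. Also, for constant $g$, the construction uses only constantly many distinct lengths and capacities.

### 3.4 Identical caches

**THEOREM 2.** *There is a constant $\kappa'>0$ such that, for every sufficiently small fixed $\varepsilon>0$, data placement has no polynomial-time $(\kappa'\log(1/\varepsilon),1+\varepsilon)$-approximation unless P = NP. This holds even if all nodes have the same capacity and every object has one client, with demand 1.*

**Proof:** We use the 4-PARTITION encoding of Garey and Johnson [9], with local colors in place of names.

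Consider three-dimensional matching with element sets $X,Y,Z$ of size $q$ and triple set $\mathcal T$, where each element lies in one, two, or three triples. For some constant $\eta'>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has fewer than $(1-\eta')q$ triples [14].

The nodes are the triples. Join two triples if they share an element, and let $cost$ be the minimum of an integer $g$ and the distance in this graph. Assign to each element a triple containing it, called its client. The graph has degree at most six. So we can color the elements with $\chi(\cdot)\in\{1,\dots,D\}$, where $D=3\cdot7^{2g}$, such that distinct elements whose clients are within graph distance $2g$ have different colors.

Let $r=32D$, and give each node capacity $B=40r^4+15$. An element that lies in $p$ triples has one *actual* object and $p-1$ *dummy* objects, all requested by its client. Their lengths are as follows.

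| Element | Actual | Dummy |
|---|---|---|
| $x\in X$ | $10r^4+\chi(x)r+1$ | $11r^4+\chi(x)r+1$ |
| $y\in Y$ | $10r^4+\chi(y)r^2+2$ | $11r^4+\chi(y)r^2+2$ |
| $z\in Z$ | $10r^4+\chi(z)r^3+4$ | $8r^4+\chi(z)r^3+4$ |

Each triple $(x,y,z)$ also requests an object of its own, of length
$$10r^4-\chi(z)r^3-\chi(y)r^2-\chi(x)r+8.$$
The lengths sum to $B|\mathcal T|$. Choose the largest $g$ for which $B<1/\varepsilon$, so that $g=\Omega(\log(1/\varepsilon))$.

Given a perfect matching, let each triple store its own object and one object of each of its elements. Matched triples take actual objects and the others take dummies. Every load is $B$, and the cost is at most $B|\mathcal T|\le3qB$.

Conversely, consider a $(1+\varepsilon)$-feasible placement. Loads are integers, so every load is at most $B$. Hence every load equals $B$ and every object has one copy. All lengths lie strictly between $B/5$ and $B/3$, so each node holds four objects.

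Reducing the load modulo $r$ shows that these are one triple object and one object from each of $X$, $Y$, and $Z$. Reducing modulo $r^2$, $r^3$, and $r^4$ shows that the three elements have the same colors as those of the triple. The coefficient of $r^4$ shows that they are all actual or all dummy.

Thus $q$ nodes hold actual objects. Suppose that such a node is at distance less than $g$ from all four clients. By the choice of $\chi$, its three elements are then exactly those of its triple object. The triples obtained in this way are disjoint. If all matchings are smaller than $(1-\eta')q$, then more than $\eta'q$ nodes hold an object at distance $g$ from its client. The cost then exceeds $\eta'qgB/5$, which gives a gap of $\eta'g/15$. ∎

## 4 A logarithmic approximation with blowup $1+\varepsilon$

The algorithm has four steps.

1. We embed the network in a random tree and write the cost as a sum over subtrees.
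2. We replace each object by *tokens*, each of which stands for one potential copy.
3. We show that, up to a factor of 6, it suffices to optimize a *plan*. A plan reserves slots for classes of objects without naming the objects that fill them.
4. We find the best plan by dynamic programming.

**THEOREM 3.** *For every $\varepsilon\in(0,1/2)$, data placement has a randomized $(O(\log n),1+\varepsilon)$-approximation. Its running time is $(nm)^{O(\varepsilon^{-1}\log(m/\varepsilon))}$ times a polynomial in the input length.*

### 4.1 Trees and tokens

By [8], we can sample in polynomial time a rooted tree whose leaves are the nodes, with the following properties:

- Tree distances are at least the original distances, and at most $O(\log n)$ times larger in expectation.
- All leaves below a vertex are equally far from it.
- Each edge is at most half as long as the edge above it.

Nodes at distance zero are embedded as one point and then separated by edges of length zero.

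Write $i\in S$ if leaf $i$ is at or below vertex $S$. Given a placement, $S$ is *occupied* for $\alpha$ if some $i\in S$ stores $\alpha$, and is *empty* otherwise. For $S$ other than the root, let $\lambda(S)$ be the length of the edge above $S$, and put
$$b(\alpha,S)=2\lambda(S)\cdot length(\alpha)\sum_{j\in S}d(j,\alpha).$$
The cost of the placement in the tree is the sum of $b(\alpha,S)$ over all empty pairs $(\alpha,S)$. Along any downward path, $b(\alpha,\cdot)$ at least halves at each step.

For each $\alpha$, let every internal vertex *prefer* one child that maximizes $b(\alpha,\cdot)$. The preferred edges partition the vertices into $n$ downward paths, each ending at a leaf. These paths are the *tokens* of $\alpha$, and the one containing the root is its *main* token.

For a token $\pi$ of $\alpha$, let $top(\pi)$ be its highest vertex, and write $b(\pi,S)=b(\alpha,S)$. We say that $\pi$ *passes* $S$ if it contains both $S$ and the parent of $S$.

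### 4.2 Plans

Suppose that the objects are partitioned into classes, and that tokens inherit the classes of their objects. A *slot vector* for node $i$ gives a number $x_a(i)$ of slots for each class $a$. A placement *obeys* $x$ if every node $i$ stores at most $x_a(i)$ objects of class $a$.

A *plan* consists of slot vectors $x$ and a set $Q$ of *dropped* tokens, none of them main. The other tokens are *kept*. For a vertex $S$ and a class $a$, we define four quantities:

- $t_a(S)$ is the number of class-$a$ tokens whose leaf is in $S$.
- The *supply* $y_a(S)$ is $\sum_{i\in S}x_a(i)$ plus the number of dropped class-$a$ tokens whose top is at or below $S$.
- The *deficit* is $e_a(S)=\max\{0,\,t_a(S)-y_a(S)\}$.
- $\phi_a(S)$ is the sum of the $e_a(S)$ smallest values $b(\pi,S)$ among the class-$a$ tokens $\pi$ that pass $S$. It is infinite if there are too few such tokens.

The *value* of the plan is
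$$\sum_{\pi\in Q}b(\pi,top(\pi))+\sum_{S,a}\phi_a(S).$$

**LEMMA 4.1.** *If a placement of tree cost $C$ obeys $x$, then some plan with slot vectors $x$ has value at most $3C$.*

**Proof:** Fix an object $\alpha$. Let each occupied internal vertex pick an occupied child, choosing its preferred child when possible. The picks partition the occupied vertices into chains that end at distinct copies of $\alpha$.

The first vertex of a chain is the root or a child that is not preferred. It is therefore the top of a token. Keep that token and assign to it the copy at the end of the chain. Drop all other tokens of $\alpha$.

Consider the top of a dropped token. If it is empty, charge the token to that empty pair. Otherwise it was picked by its parent. Its preferred sibling is then empty and has at least as large a value of $b$, so we charge the token to the sibling. No pair is charged twice, and hence
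$$\sum_{\pi\in Q}b(\pi,top(\pi))\le C.$$

Now fix $S$ and $a$, and consider the class-$a$ tokens whose leaf is in $S$. Remove the kept tokens whose copy is in $S$ and the dropped tokens whose top is at or below $S$. At most $y_a(S)$ tokens are removed, so at least $e_a(S)$ remain. The copy of a kept token lies below its top, so every remaining token passes $S$. Thus $\phi_a(S)$ is at most the sum of $b(\pi,S)$ over the remaining tokens.

If a remaining token is kept, then $S$ is empty for its object, since otherwise its chain would follow it down to $S$. Over all $S$ and $a$, kept tokens therefore contribute at most $C$. A dropped token $\pi$ contributes only at vertices strictly below its top. By halving, it contributes at most $b(\pi,top(\pi))$ in all. The value of the plan is thus at most $3C$. ∎

**LEMMA 4.2.** *From a plan of finite value $\Phi$, we can compute in polynomial time a placement that obeys its slot vectors and has tree cost at most $2\Phi$.*

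**Proof:** Say that the $e_a(S)$ tokens counted in $\phi_a(S)$ are *released* at $S$. The *range* of a kept token is the parent of the highest vertex at which it is released. If it is never released, its range is its leaf. In both cases the range lies on the token.

Consider the $t_a(S)$ tokens of class $a$ whose leaf is in $S$. Those released at $S$ and those dropped with top at or below $S$ form two disjoint sets. Neither set contains a kept token whose range is at or below $S$. By the definition of the deficit, there are therefore at most $\sum_{i\in S}x_a(i)$ such kept tokens.

Proceeding from the leaves upward, we can thus give each kept token its own slot of the right class at or below its range. Store its object there, discarding duplicates within a node. Every object is stored, because its main token is kept.

If $S$ is empty for $\alpha$, then the token of $\alpha$ containing $S$ is either dropped, or is released at or above $S$. By halving, the empty vertices of a dropped token $\pi$ cost at most $2b(\pi,top(\pi))$. Those of a kept token cost at most $2b(\pi,S')$, where $S'$ is its highest release vertex. These values of $b$ are distinct summands of $\Phi$. ∎

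### 4.3 Finding the best plan

Suppose that each node has a *menu* of allowed slot vectors. We compute a plan of least value from the leaves upward. For each vertex $S$, a table records the least value incurred at or below $S$ for each supply vector $(y_a(S))_a$. Since $t_a(S)\le nm$, we may truncate supplies at $nm$. We store only finite entries.

At a leaf, we start from its menu. At an internal vertex, we merge the tables of the children one at a time, adding supplies and values. In both cases we then process the classes in turn. For class $a$, we choose how many tokens with top $S$ to drop, drop the cheapest ones, and add their cost and $\phi_a(S)$. Nothing is dropped at the root.

This is correct because the terms outside the subtree of $S$ depend on the choices inside it only through the supply vector.

### 4.4 Putting it all together

Round each length up to a power of $1+\varepsilon$, and let the classes be the rounded lengths. Costs continue to use the true lengths. Call a class *negligible* at $i$ if its length is at most $\varepsilon\, Size(i)/m$.

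The menu of $i$ gives $nm$ slots to each negligible class. For the other classes, it allows any numbers of slots between 0 and $m$ whose total rounded length is at most $(1+\varepsilon)Size(i)$. An optimal placement obeys some choice from these menus. Conversely, any placement obeying such a choice is $(1+2\varepsilon)$-feasible, because a node stores at most $m$ objects.

We now bound the size of a table. Let $s$ be the largest capacity among the leaves that it covers.

- A class of length at most $\varepsilon s/m$ has supply $nm$.
- A class of length above $(1+\varepsilon)s$ has no slots. A finite value then forces every token of that class whose top has been processed to be dropped, so its supply is also determined.

Only $K=O(\varepsilon^{-1}\log(m/\varepsilon))$ classes remain. The table therefore has at most $(nm+1)^K$ entries, which gives the stated running time.

By Lemmas 4.1 and 4.2, the tree cost of our placement is at most 6 times the tree cost of an optimal placement. The latter is $O(\log n)\cdot\mathrm{OPT}$ in expectation, and true costs do not exceed tree costs. Replacing $\varepsilon$ by $\varepsilon/2$ proves Theorem 3. ∎

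## 5 Variations

### 5.1 A blowup of two

The next lemma is essentially the additive guarantee of [2, 3]. We include a proof because we need the bound separately at each node.

A *fractional placement* consists of numbers $0\le x(i,j,\alpha)\le y(i,\alpha)\le1$ with $\sum_ix(i,j,\alpha)=1$ for all $j$ and $\alpha$. Its cost is
$$\sum_{i,j,\alpha}d(j,\alpha)\cdot length(\alpha)\cdot cost(i,j)\cdot x(i,j,\alpha).$$

**LEMMA 5.1.** *A fractional placement can be rounded in polynomial time to a placement of at most 8 times its cost. The load of each node $i$ exceeds $\sum_\alpha length(\alpha)\,y(i,\alpha)$ by at most the largest length of an object with $y(i,\alpha)>0$.*

**Proof:** We use Swamy's theorem for metric matroid median [16]. It finds in polynomial time an independent set of facilities whose cost is at most 8 times the optimum of the natural linear program, in which the opening vector lies in the matroid polytope.

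Let the facilities be the pairs $(i,\alpha)$ with $y(i,\alpha)>0$. Use one copy of the metric for each object, and place the copies sufficiently far apart. At node $i$, list the facilities in order of length $\ell_1\ge\dots\ge\ell_p$, and set $\ell_{p+1}=0$. Let $Y_r$ be the sum of $y$ over the first $r$ facilities, and allow at most $\lceil Y_r\rceil$ of those to open.

These constraints define a laminar matroid whose polytope contains $y$. Any independent set gives node $i$ a load of at most
$$\sum_r(\ell_r-\ell_{r+1})\lceil Y_r\rceil\le\sum_\alpha length(\alpha)\,y(i,\alpha)+\ell_1 .\qquad∎$$

Apply the lemma to a cheapest fractional placement that respects the capacities and has $y(i,\alpha)=0$ whenever $length(\alpha)>Size(i)$. The result is a polynomial-time $(8,2)$-approximation. Thus Theorem 1 cannot extend to $\beta=2$ unless P = NP.

### 5.2 Polynomial running time

**THEOREM 4.** *Data placement has a randomized polynomial-time $O(\log n)$-approximation in each of the following cases:*

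*(a) with blowup 1, if the number of distinct lengths is constant;*

*(b) with blowup $1+\varepsilon$ for any fixed $\varepsilon>0$, if the positive capacities are within a constant factor $\Gamma$ of one another.*

**Proof:** For (a), let the classes be the distinct lengths, and let each menu consist of the slot vectors that fit in the node, with at most $m$ slots per class. The tables of Section 4.3 then have polynomial size.

For (b), let $s$ be the least positive capacity, and call an object *short* if its length is at most $\varepsilon s$. Let $u=\varepsilon s/m$. Replace each short object $\alpha$ by $p_\alpha=\lceil length(\alpha)/u\rceil\le m$ *pieces*. Each piece has length $u$ and demand $d(j,\alpha)\,length(\alpha)/(p_\alpha u)$ at node $j$. All pieces form one class. Round the other lengths up to powers of $1+\varepsilon$. The original lengths of these objects lie between $\varepsilon s$ and $\Gamma s$, so they form constantly many classes.

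Let the menu of $i$ allow a total rounded length of $(1+2\varepsilon)Size(i)$. An optimal placement, with its short objects replaced by their pieces, obeys these menus and keeps its cost. Sections 4.1 to 4.3 therefore give, in polynomial time, a placement of expected cost $O(\log n)\cdot\mathrm{OPT}$.

For a short object $\alpha$, let $y(i,\alpha)$ be the fraction of its pieces stored at $i$. Let $x(i,j,\alpha)$ be the fraction that $j$ fetches from $i$. This is a fractional placement of the short objects. It has the same cost as the pieces and uses no more space.

Lemma 5.1 rounds it while adding at most $\varepsilon s$ to the load of each node that holds pieces. The result is $(1+3\varepsilon)$-feasible, and rescaling $\varepsilon$ completes the proof. ∎

## 6 Concluding remarks

Unless P = NP, the blowup at which a polynomial-time constant-factor approximation becomes possible lies between $3/2$ and $2$. These are also the classical bounds for scheduling on unrelated machines [13]. Our instances have one client per object, so raising the lower bound with instances of this kind would also raise it for generalized assignment with costs.

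Two other questions remain. For fixed blowups between 1 and $3/2$, we do not know where between $\log\log n$ and $\log n$ the best ratio lies, or whether Theorem 3 can be made polynomial for arbitrary capacities. For identical caches, Theorem 2 leaves room for a ratio that depends on $\varepsilon$ but not on $n$.
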